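\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\al}{\boldsymbol{\alpha}}
\DeclareMathOperator{\sgn}{sgn}

\title{Directional Alignment of Deep Homogeneous Networks\\ without Margin or Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flow on homogeneous ReLU networks that learn a halfspace from a continuous distribution. The margin is zero, so the max-margin theory of implicit bias does not apply. We assume no symmetry of the inputs: any finite Gaussian mixture is allowed. We find a Lyapunov function that replaces the normalized margin at every depth and width. It yields the following law: the normalized first layer becomes rank one and aligns with the target, and the loss is asymptotic to a constant times $t^{-D/(D+2)}$, where $D$ is the degree of homogeneity. We prove the law from initializations of any scale for two-layer networks, and for networks of any depth with an arbitrarily weak linear skip connection of the same degree. For deep sign-constrained networks it holds below a sharp loss threshold. For a general homogeneous network it holds under one condition on where the loss is located, and we show that this condition cannot be dropped.
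\end{abstract}

\section{Introduction}

When a network separates its data, the classification loss has no minimizer and the weights diverge. What the network learns is then decided by the direction in which they diverge. For a finite sample, Lyu and Li \cite{LL} and Ji and Telgarsky \cite{JT20} showed that a homogeneous network of any depth increases a smoothed normalized margin and converges in direction to a KKT point of a max-margin problem. This theory needs a positive margin. It also does not say that the network finds the structure of the labels. Even for linearly separable data, KKT points can have non-linear decision boundaries \cite{LLWA}.

Lin and Zhang \cite{LZ} posed the problem for the population loss, with labels $\sgn(\bv^\top\x)$ and continuous inputs. Here the margin is zero, and the question is whether the weights recover $\bv$. For spherically symmetric inputs they answered it for deep linear networks (see also \cite{LSZ}). They also obtained partial results for a ReLU network with two hidden nodes and a fixed second layer. Their proofs use the symmetry to reduce the dynamics to a plane, and this reduction is unavailable for wider networks, deeper networks or other distributions.

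We give an argument that needs no such reduction. Stretching the input along $\bv$ does not change the labels, and this forces the component of the first layer along $\bv$ to grow at a known rate. If the other components kept pace, the loss would fall faster than the Lipschitz constant of the network allows. The last step is where zero margin helps: points with opposite labels lie arbitrarily close together, so the loss is at least an inverse power of the Lipschitz constant. Our results are arranged as follows.

\begin{itemize}
\item Section \ref{sec:general} treats all homogeneous networks. We construct the Lyapunov function and prove that, if the loss concentrates near the decision boundary at an integrable rate, then the first layer aligns with $\bv$ and the loss and the norm follow exact power laws. The next two sections verify this condition.
\item Section \ref{sec:monotone} covers two-layer networks of any width and deep sign-constrained networks. It suffices that the loss falls once below $\ln 2$ times the probability of the rarer class. For two-layer networks it also suffices that two nodes start with suitable signs and balance, whatever the other nodes do.
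\item Section \ref{sec:deep} covers ReLU networks of any depth and width with unconstrained signs and a linear skip connection. The result holds from initialization, with no assumption on the initial loss. For fully connected leaky networks without a skip connection we give a criterion that is checked at a single time.
\item Section \ref{sec:examples} gives two explicit trajectories. One shows that a vanishing loss alone does not imply alignment. The other shows that the stretched exponential angle rates of \cite{LZ} fail already with four nodes.
\end{itemize}

To our knowledge these are the first alignment theorems for deep non-linear networks at zero margin. For a deep fully connected ReLU network with neither a skip connection nor sign constraints, our result remains conditional.

\subsection{Related Work}

\paragraph{Directional Convergence with a Positive Margin.}
Convergence to the max-margin direction was proved for linear predictors in \cite{Sou} and for deep linear networks in \cite{JT19}. The extensions to homogeneous networks \cite{LL,JT20} start from a time at which the sample is fitted. We borrow from \cite{LL} the idea of bounding the loss decrease by the radial part of the gradient. Their monotonicity argument also uses that all sample margins are positive, which has no counterpart here.

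\paragraph{Non-linear Networks on Linear Targets.}
Brutzkus et al.\ \cite{Bru} showed that two-layer leaky networks fit linearly separable data. Convergence to a linear classifier or to a low-rank first layer is known for two layers under further hypotheses: symmetric data and small initialization \cite{LLWA}, an assumed agreement between neurons \cite{Sar}, orthogonally separable data \cite{PL}, or nearly orthogonal data \cite{Frei}. Pellegrini and Biroli \cite{PB} give a mean-field analysis for spherically symmetric inputs. Mousavi-Hosseini et al.\ \cite{MH} obtain alignment for Gaussian inputs by means of weight decay. For deep ReLU networks, Le and Jegelka \cite{LJ} prove a rank-one limit for the last linear layers. Our results concern the first layer and use no regularization.

\paragraph{Scaling Laws at Zero Margin.}
Paccolat et al.\ \cite{Pac} describe how a one-hidden-layer network with vanishing initialization compresses uninformative input directions. Liu et al.\ \cite{Liu} derive a $t^{-1/3}$ loss law for a softmax layer from the ansatz that the student is aligned with the teacher, and K\"uhn et al.\ \cite{Kuhn} explain this exponent by a boundary layer. For binary hard labels we prove alignment instead of assuming it, and the exponent $1/3$ is our case $D=1$.

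\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and let $\bv\in\R^d$ be a unit vector. For an input $\x\sim\mathcal D$ put $s=\bv^\top\x$ and $y=\sgn(s)$. A predictor $\phi(\x,\w)$ has margin $q(\x)=y\phi(\x,\w)$ and population loss
\[ L=\E\,\ell(q(\x)), \]
where $\ell$ is the logit loss $\ln(1+e^{-q})$ or the exponential loss $e^{-q}$. The following assumption is in force throughout.

\begin{assume}\label{ass}
$\mathcal D$ has density $|s|^{\nu-1}e^{-U(\x)}$, where $\nu\ge1$, $U\in C^1(\R^d)$, and for some $K>0$,
\[ \|\nabla U(\x)\|\le K(1+\|\x\|),\qquad U(\x)\ge \|\x\|^2/K-K . \]
\end{assume}

Every finite mixture of non-degenerate Gaussians, with arbitrary means and covariances, satisfies Assumption \ref{ass} with $\nu=1$ for every $\bv$. Larger $\nu$ describes data that thin out near the decision boundary.

\paragraph{Networks.}
The parameters are $\w=(W,\psi)$. The first layer $W\in\R^{m\times d}$ has rows $\w_i^\top$. The remaining parameters $\psi$, if there are any, range over an open cone $\Psi$. A \emph{network} is a finite list of nodes $h_k$, each with an integer degree $D_k$. The first $m$ nodes are $h_i=\w_i^\top\x$ and have degree $1$. Each later node is
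\[ h_k=\sigma_k\Big(\sum_{j<k}c_{kj}(\psi)h_j\Big),\qquad \sigma_k(z)=\max\{z,\lambda_kz\},\quad \lambda_k\in[0,1]. \]
Each non-zero coefficient $c_{kj}$ is $C^1$, positively homogeneous of degree $D_k-D_j\ge0$, and bounded on the unit vectors of $\Psi$. The last node is $\phi$, and its degree is $D$.

A bias-free fully connected ReLU, leaky ReLU or linear network with $D$ trained layers has degree $D$. Fixed weights have degree $0$. So do weight-normalized ones, where each trained row is divided by its norm (as in \cite{SK}, with fixed gains). The two-node model of \cite{LZ} has $D=1$.

\paragraph{Gradient Flow.}
A \emph{trajectory} is a locally absolutely continuous curve $\w:[0,\infty)\to\R^{m\times d}\times\Psi$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot\w=\E\big[\,|\ell'(q)|\,y\,\partial\phi(\x)\big].
\end{equation}
Here $\partial\phi(\x)$ is measurable in $\x$ and is a convex combination of outputs of back-propagation, in which $\sigma_k'(0)$ may be any number in $[\lambda_k,1]$ (compare \cite{BP}). If no pre-activation vanishes on a set of positive measure, \eqref{eq:flow} reads $\dot\w=-\nabla L$. Our results hold for every trajectory, so uniqueness is not needed. We call $t$ \emph{regular} if \eqref{eq:flow} holds at $t$. The $W$-block of $\partial\phi(\x)$ has the form $\g(\x)\x^\top$, where $\g(\x)\in\R^m$ is the signal back-propagated to the first $m$ nodes.

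\paragraph{Notation.}
All norms are Euclidean or Frobenius, and $A\sim B$ means $A/B\to1$. We put $\al=W\bv$ and define the angle $\theta\in[0,\pi/2]$ by $\cos\theta=\|\al\|/\|W\|$, with $\theta=\pi/2$ if $W=0$. We also put
\[ \Delta=\|\psi\|^2-(D-1)\|W\|^2,\qquad \rho^2=1+\|W\|^2+\max\{\Delta,0\}, \]
\[ N=\E\big[q\,|\ell'(q)|\big],\qquad \Lambda=\E\big[|s|(1+\|\x\|)\,\ell(q)\big]. \]
Thus $\rho\ge1$ and $\|\w\|^2\le D\rho^2$. The ratio $\Lambda/L$ measures how far from the decision boundary the loss is located. By induction over the nodes, $\phi$ is positively homogeneous of degree one in $\x$, and it is Lipschitz in $\x$ with constant $M=C_0\rho^D$, where $C_0\ge1$ depends only on the architecture. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal D$, $\bv$, $\ell$ and the architecture.

All our theorems have the same conclusion.

\begin{defn}\label{def:law}
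A trajectory obeys the \emph{alignment law} if, as $t\to\infty$:
\begin{enumerate}
\item $\theta(t)\to0$, and $\int_1^\infty\sin^2\theta(t)\,\frac{dt}{t}<\infty$;
\item the normalized loss $L(t)\|W(t)\|^{D\nu}$ converges to some $\Gamma\in(0,\infty)$;
\item with $p=D\nu+2$,
\[ \|W(t)\|\sim(p\nu\Gamma t)^{1/p},\qquad L(t)\sim\Gamma\,(p\nu\Gamma t)^{-D\nu/p}. \]
\end{enumerate}
\end{defn}

Since $\|W-\al\bv^\top\|=\|W\|\sin\theta$, the law says that $W/\|W\|$ approaches the rank-one matrices with right singular vector $\bv$. In particular $|\phi(\x)-\phi(s\bv)|/\|W\|^D\to0$ uniformly on bounded sets, so the normalized predictor forgets all $d-1$ irrelevant directions. The classification error is at most $L/\ell(0)$.

\section{General Homogeneous Networks}\label{sec:general}

This section applies to every network of Section \ref{sec:prelim} and to both losses. The proofs are in Appendix \ref{app:general}. We start with the usual consequences of homogeneity. The conservation of $\Delta$ is the balancedness law of \cite{DHL}.

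\begin{prop}\label{prop:basic}
Along any trajectory the following hold.
\begin{enumerate}
\item $L$ is locally absolutely continuous, and $\dot L=-\|\dot\w\|^2$ almost everywhere.
\item At regular times, $\langle\w,\dot\w\rangle=DN$ and $\langle W,\dot W\rangle=N$. Hence $\Delta$ is constant and $\frac{d}{dt}\rho^2=2N$.
\item At regular times, $\dot\al=\E[|s||\ell'(q)|\g]$, and $\nabla_\x\phi=W^\top\g$ for almost every $\x$.
\item There are regular times $t_n\to\infty$ with $\rho(t_n)\|\dot\w(t_n)\|\to0$.
\end{enumerate}
\end{prop}

The next two lemmas use the data. The first says that $\|\al\|^2$ grows at a rate set by the loss itself, whatever the upper layers are. The second expresses the absence of a margin.

\begin{lemma}\label{lem:stretch}
At regular times, $\al^\top\dot\al=\nu L-R$ with $|R|\le K\Lambda$. In particular,
\begin{equation}\label{eq:Lbound}
L\le\rho\|\dot\w\|+K\Lambda .
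\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lower}
There is $c_1>0$, depending only on $\mathcal D$, $\bv$ and $\ell$, such that every $M'$-Lipschitz predictor has $L\ge c_1\min\{1,M'^{-\nu}\}$. In particular, $L\ge c\rho^{-D\nu}$.
\end{lemma}

The same exponent $\nu$ appears in both lemmas, and this is what makes the next computation close. The natural analogue of the normalized margin is $\ln(L\rho^{D\nu})$, but it may increase when $N<\nu L$. We correct it by the angle. Let
\[ \zeta=\frac{\|\al\|^2}{\rho^2}\in[0,1),\qquad \kappa=\frac NL,\qquad V=\ln\big(L\rho^{D\nu}\big)-\frac{D\nu}{2}\,\zeta . \]

\begin{lemma}\label{lem:lyap}
$V$ is bounded below, and for almost every $t$,
\[ \dot V\le-\frac{DL}{2\rho^2}\Big[(\kappa-\nu)^2+\nu^2(1-\zeta)\Big]+D\nu K\frac{\Lambda}{\rho^2}. \]
\end{lemma}

Since $1-\zeta\ge\sin^2\theta$, any misalignment lowers $V$, and only the loss away from the boundary can raise it again.

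\begin{thm}\label{thm:general}
For a network of any depth and width, every trajectory with
\begin{equation}\label{eq:cond}
\int_0^\infty\frac{\Lambda(t)}{\rho(t)^2}\,dt<\infty
\end{equation}
obeys the alignment law.
\end{thm}

We will verify \eqref{eq:cond} by showing that loss away from the boundary produces a large gradient.

\begin{prop}\label{prop:crit}
Let $C_1,\epsilon>0$ and $t_0<t_1\le\infty$. Suppose that $KC_1L(t_0)^\epsilon\le\frac12$ and that, at all regular times in $[t_0,t_1)$,
\begin{equation}\label{eq:loc}
\Lambda\le C_1L^\epsilon\big(\rho\|\dot\w\|+L\big).
\end{equation}
Then $\int_{t_0}^{t_1}\Lambda\rho^{-2}dt\le12C_1L(t_0)^\epsilon/\epsilon$. In particular, if $L(t)\to0$ and \eqref{eq:loc} holds at all regular times, then the alignment law holds.
\end{prop}

\section{Two-layer and Deep Monotone Networks}\label{sec:monotone}

In this section $\ell$ is the logit loss. The proofs are in Appendix \ref{app:monotone}. Call a network \emph{monotone} if, for each value of the parameters and each $i\le m$, the back-propagated signal $g_i(\x)$ is either always non-negative or always non-positive. The sign may depend on $i$ and may change during training. There are two main examples.
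\begin{itemize}
\item Every two-layer network $\sum_{i}a_i\sigma(\w_i^\top\x)$ is monotone, because $g_i=a_i\sigma'(\w_i^\top\x)$. The second layer may be fixed ($D=1$) or trained ($D=2$).
\item A difference $F_+(W_+\x)-F_-(W_-\x)$ of two ReLU networks of equal depth is monotone if their upper weights are non-negative, for instance the squares of trained parameters. These are differences of input-convex networks \cite{AXK}, and their depth is arbitrary.
\end{itemize}

For such networks the gradient in the weights controls the gradient of the loss in the input. The Sobolev inequality then gives \eqref{eq:loc}. Put $G=\E\big[|s|\,\|\nabla_\x\ell(q(\x))\|\big]$.

\begin{lemma}\label{lem:sobolev}
Every network satisfies $\Lambda\le CL^{1/(\nu d)}(G+L)$. A monotone network satisfies $G\le\rho\|\dot\w\|$ at regular times.
\end{lemma}

The bound on $G$ also shows that training can fail in only one way, by abandoning a whole class.

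\begin{lemma}\label{lem:dichotomy}
For a monotone network, either $L(t)\to0$, or there are regular times $t_n\to\infty$ along which $\dot\w\to0$ and $\phi\to0$ almost everywhere on one of the halfspaces $\{s>0\}$, $\{s<0\}$.
\end{lemma}

\begin{thm}\label{thm:monotone}
Consider a monotone network of any depth and width. If at some time $t_0$
\[ L(t_0)<\ln2\cdot\min\{P(y=1),P(y=-1)\}, \]
then the trajectory obeys the alignment law.
\end{thm}

\begin{remark}
The threshold cannot be raised. The loss of the single ReLU node $\pm\sigma(\w_1^\top\x)$ has infimum $\ln2\cdot P(y=\mp1)$.
\end{remark}

For two layers, a condition on the initial weights can replace the threshold. We use the monotonicity of $\bv^\top\w_i$, as in \cite{Bru,LZ}.

\begin{thm}\label{thm:two}
Let $\phi=\sum_{i=1}^ma_i\sigma(\w_i^\top\x)$ with $\sigma(z)=\max\{z,\lambda z\}$ and $\lambda\in[0,1]$. Suppose that at time $0$ there are nodes $j,k$ with
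\[ a_j>0,\quad\bv^\top\w_j>0,\qquad a_k<0,\quad\bv^\top\w_k<0 . \]
If the second layer is trained, suppose also that $|a_j|\ge\|\w_j\|$ and $|a_k|\ge\|\w_k\|$ at time $0$. Then the trajectory obeys the alignment law.

Moreover, if the second layer is fixed and the alignment law holds, then
\[ \frac{\w_i(t)}{\|\w_i(t)\|}\to\sgn(a_i)\,\bv \]
for every node with $a_i\ne0$ and $\w_i(t)\ne\mathbf 0$ for almost all large $t$.
\end{thm}

\begin{remark}
The scale of the initialization is arbitrary. For independent centered Gaussian $\w_i(0)$ and independent uniform signs, with $|a_i(0)|=\|\w_i(0)\|$ in the trained case, the hypothesis holds with probability at least $1-2(3/4)^m$. The proviso $\w_i(t)\ne\mathbf 0$ is automatic if $\sigma'(0)$ is taken positive, because $\sgn(a_i)\bv^\top\w_i$ is then strictly increasing. For Gaussian mixtures the loss decays like $t^{-1/3}$ with a fixed second layer, and like $t^{-1/2}$ with a trained one.
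\end{remark}

\section{Deep Networks with Unconstrained Signs}\label{sec:deep}

In a general deep network the signals $g_i(\x)$ change sign, and their contributions to $\dot\al$ can cancel. One direction without cancellation is enough to recover \eqref{eq:loc}. The proofs are in Appendix \ref{app:deep}.

\begin{lemma}\label{lem:onesided}
Fix $\gamma_0,L_0>0$. Suppose that at a regular time $L\le L_0$ and that, for some unit vector $\be\in\R^m$ and almost every $\x$,
\[ \be^\top\g(\x)\ge\gamma_0\rho^{D-1}\ \text{ (logit loss)},\qquad \be^\top\g(\x)\ge\gamma_0\ \text{ (exponential loss)}. \]
Then $\|\dot\w\|\ge\gamma_0\E[|s||\ell'(q)|]$ and $\Lambda\le C\rho^{-\beta}(\rho\|\dot\w\|+L)$. Here $\beta=D/(d+\nu)$ for the logit loss, $\beta=1/2$ for the exponential loss, and $C$ may depend on $\gamma_0$ and $L_0$. Hence \eqref{eq:loc} holds with $\epsilon=\beta/(D\nu)$.
\end{lemma}

\subsection{Convergence with a Skip Connection}

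Let $\phi_0$ be any network of degree $D$, and consider the network
\begin{equation}\label{eq:skip}
\phi(\x)=\phi_0(\x)+\gamma(\psi)\,\bu^\top\x ,
\end{equation}
where the coefficient $\gamma$ has degree $D-1$. The matrix $W$ consists of the first layer of $\phi_0$ together with the extra trained row $\bu^\top$.

\begin{thm}\label{thm:skip}
A trajectory of \eqref{eq:skip} obeys the alignment law if $\inf_t|\gamma|/\rho^{D-1}>0$. For the exponential loss, $\inf_t|\gamma|>0$ suffices. In particular, for every depth, all widths and every constant $b\ne0$, the law holds in each of the following cases.
\begin{enumerate}
\item The layers of $\phi_0$ above the first are weight-normalized or fixed, and $\gamma=b$. The initialization is arbitrary, and either loss may be used.
\item $\phi_0$ is a fully connected ReLU network with $D\ge2$ trained layers, $\gamma=b\|\psi\|^{D-1}$, and $\|\psi(0)\|^2>(D-1)\|W(0)\|^2$. Either loss may be used.
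\item $\phi_0$ is a fully connected ReLU network with $D\ge2$ trained layers, and $\gamma=b\,b_2\cdots b_D$ with separate trained scalars satisfying $|b_k(0)|>\|\bu(0)\|$. The initialization of $\phi_0$ is arbitrary, and the loss is exponential.
\end{enumerate}
\end{thm}

\begin{remark}
It is no surprise that a linear path helps to fit linear labels. The content of Theorem \ref{thm:skip} is the exact rate and the control of the non-linear branch. The components of its first layer orthogonal to $\bv$ are $o(t^{1/p})$. Without the skip connection they can be of order $t^{1/p}$, as Proposition \ref{prop:counter} shows.
\end{remark}

\subsection{Convergence for Leaky ReLU Activation}

When the leak is large, a network with small normalized loss supplies the direction $\be$ by itself.

\begin{thm}\label{thm:leaky}
Let $\phi=W_D\sigma(W_{D-1}\cdots\sigma(W\x))$ be fully connected, with $D\ge2$, all layers trained, and $\sigma(z)=\max\{z,\lambda z\}$ for some $\lambda\in[0,1)$. There is $c_*>0$ independent of $\lambda$ and the widths, and there is $L_*>0$, such that the alignment law holds whenever, at some time $t_0$,
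\[ L(t_0)\le L_*\qquad\text{and}\qquad L(t_0)\rho(t_0)^{D\nu}\le c_*(1-\lambda)^{-\nu}. \]
These conditions hold on a non-empty open set of parameters once $\lambda\ge\lambda_0$, where $\lambda_0<1$ does not depend on the widths.
\end{thm}

\section{Examples}\label{sec:examples}

Two explicit trajectories mark the limits of the theory. In both, the inputs are standard Gaussian in $\R^2$, $\bv=(1,0)^\top$, $\sigma$ is the ReLU, $\ell$ is the logit loss and $D=1$. The proofs are in Appendix \ref{app:examples}. The first example shows that \eqref{eq:cond} cannot be replaced by $L\to0$ in Theorem \ref{thm:general}.

\begin{prop}\label{prop:counter}
Let $\phi=\sigma(h_1+|h_2|)-\sigma(h_1-|h_2|)-|h_2|$, where $|h_2|=\sigma(h_2)+\sigma(-h_2)$. There is a trajectory $W(t)=r(t)I$ with $r(t)=\Theta(t^{1/3})$ and $L(t)\to0$. It has zero classification error and $\theta(t)=\pi/4$ at all times.
\end{prop}

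For a linear predictor, Lin and Zhang \cite{LZ} prove that the angle is at most $e^{-\Omega(\sqrt t)}$. No bound of this kind holds in the setting of Theorem \ref{thm:two}.

\begin{prop}\label{prop:slow}
The two-layer network with fixed second layer $(1,1,-1,-1)$ has a trajectory that satisfies the hypothesis of Theorem \ref{thm:two} and has $\theta(t)=\Theta(t^{-1/3})$.
\end{prop}

\section{Conclusion}

For halfspace labels at zero margin, the normalized loss corrected by the angle of the first layer plays the role of the normalized margin. It identifies the input direction that a network learns and the exact exponent of its loss, without symmetry of the data and without small initialization.

Several questions remain. We have not verified \eqref{eq:cond} for deep fully connected ReLU networks without a skip connection, and by Proposition \ref{prop:counter} a proof must use more than homogeneity. We identify the right singular vector of $W$, but we do not prove that the whole vector $\w/\|\w\|$ converges. Our bound on the angle is in integrated form, and our constants depend on $d$. Finally, we treat gradient flow on distributions with a density. Gradient descent and finite samples are left open.

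\begin{thebibliography}{99}
\bibitem{AXK} B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. ICML, 2017.
\bibitem{BP} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Mathematical Programming}, 188, 2021.
\bibitem{Bru} A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
\bibitem{DHL} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
\bibitem{Evans} L. C. Evans. \emph{Partial Differential Equations}. Second edition, AMS, 2010.
\bibitem{Frei} S. Frei, G. Vardi, P. L. Bartlett, N. Srebro and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. arXiv:2210.07082, 2022.
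\bibitem{JT19} Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
\bibitem{JT20} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
\bibitem{Kuhn} M. K\"uhn, Y. Thelge and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
\bibitem{LJ} T. Le and S. Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. arXiv:2201.11968, 2022.
\bibitem{LSZ} D. Lin, R. Sun and Z. Zhang. Faster directional convergence of linear neural networks under spherically symmetric data. NeurIPS, 2021.
\bibitem{LZ} D. Lin and Z. Zhang. Directional convergence analysis under spherically symmetric distribution. arXiv:2105.03879, 2021.
\bibitem{Liu} Y. Liu, Z. Liu, C. Pehlevan and J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.
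\bibitem{LL} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{LLWA} K. Lyu, Z. Li, R. Wang and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
\bibitem{MH} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.
\bibitem{Pac} J. Paccolat, L. Petrini, M. Geiger, K. Tyloo and M. Wyart. Geometric compression of invariant manifolds in neural nets. arXiv:2007.11471, 2020.
\bibitem{PB} F. Pellegrini and G. Biroli. An analytic theory of shallow networks dynamics for hinge loss classification. NeurIPS, 2020.
\bibitem{PL} M. Phuong and C. H. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
\bibitem{SK} T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. NeurIPS, 2016.
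\bibitem{Sar} R. Sarussi, A. Brutzkus and A. Globerson. Towards understanding learning in neural networks with linear teachers. ICML, 2021.
\bibitem{Sou} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:general}}\label{app:general}

We often use that $e^{-U}$ is bounded below on bounded sets. On compact time intervals, $|\phi|$ and $\|\partial\phi\|$ are $O(\|\x\|)$, so all integrands below grow at most exponentially in $\|\x\|$. The Gaussian tail in Assumption \ref{ass} therefore justifies each use of Fubini's theorem.

\paragraph{Proof of Proposition \ref{prop:basic}.}
\begin{proof}
Back-propagation computes the derivative given by the recursion
\[ \partial h_k=\sigma_k'\cdot\sum_{j<k}\big(c_{kj}\,\partial h_j+h_j\nabla c_{kj}\big), \]
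where $\sigma_k'$ is evaluated at the pre-activation. The identities below are linear in $\partial\phi$, so they pass to convex combinations.

1) Fix $\x$. Every pre-activation is locally absolutely continuous in $t$, and such a function has derivative zero at almost every point of its zero set. By induction over the nodes, for almost every $t$ we have $\frac{d}{dt}\phi=\langle\partial\phi,\dot\w\rangle$ for all choices of the $\sigma_k'(0)$ at once. Fubini's theorem and \eqref{eq:flow} give $L(t_2)-L(t_1)=-\int_{t_1}^{t_2}\|\dot\w\|^2dt$.

2) We have $\sigma_k'(z)z=\sigma_k(z)$ and $\langle\psi,\nabla c_{kj}\rangle=(D_k-D_j)c_{kj}$. Induction gives $\langle\w,\partial h_k\rangle=D_kh_k$ and $\langle W,\partial_Wh_k\rangle=h_k$. Insert these identities for the last node into \eqref{eq:flow}. Then $\Delta=\|\w\|^2-D\|W\|^2$ has derivative zero.

3) The formula for $\dot\al$ follows from $\dot W=\E[|\ell'(q)|y\,\g\x^\top]$ and $ys=|s|$. Up to a null set, $\R^d$ is a finite union of open cones on each of which every pre-activation is linear, and is either nowhere zero or identically zero. In the second case its gradient in $\x$ vanishes, so the choice of $\sigma_k'(0)$ does not affect the derivative in $\x$. Hence $W^\top\g=\nabla_\x\phi$ on these cones.

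4) Since $N\le\sup_q qe^{-q}<1/2$, we have $\rho(t)^2\le\rho(0)^2+t$. If $\rho\|\dot\w\|$ were bounded away from zero at all large regular times, then $\int_0^\infty\|\dot\w\|^2dt$ would diverge. This contradicts part 1.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:stretch}.}
\begin{proof}
Write $\x=s\bv+\z$ with $\z\perp\bv$. By Proposition \ref{prop:basic}, $\al^\top\g=\bv^\top\nabla_\x\phi=\partial_s\phi$ almost everywhere. Therefore
\[ \al^\top\dot\al=\E\big[|s||\ell'(q)|\,\partial_s\phi\big]=-\int_{\bv^\perp}\int_{\R\setminus\{0\}}s|s|^{\nu-1}e^{-U}\,\partial_s\big(\ell(q)\big)\,ds\,d\z . \]
Integrate by parts on $s>0$ and on $s<0$ separately. The function $\ell(q)$ may jump at $s=0$, but the factor $s|s|^{\nu-1}$ vanishes there, so no boundary term appears. We obtain
\[ \al^\top\dot\al=\E\big[(\nu-s\,\partial_sU)\,\ell(q)\big]. \]
Thus $R=\E[s\,\partial_sU\,\ell(q)]$ and $|R|\le K\Lambda$. Inequality \eqref{eq:Lbound} follows from $\nu\ge1$, $\|\al\|\le\rho$ and $\|\dot\al\|\le\|\dot\w\|$.
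\end{proof}

\paragraph{Proof of Lemma \ref{lem:lower}.}
\begin{proof}
We may assume $M'\ge1$. Let $\z\perp\bv$ with $\|\z\|\le1$. If $\phi(\z)\le0$, then $q(\z+s\bv)\le1$ for $0<s\le1/M'$. If $\phi(\z)>0$, the same bound holds for $-1/M'\le s<0$. Integrating over $\z$ gives $L\ge c\,\ell(1)\int_0^{1/M'}s^{\nu-1}ds$. The last claim is the case $M'=C_0\rho^D$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:lyap}.}
\begin{proof}
The lower bound follows from Lemma \ref{lem:lower} and $\zeta<1$. By Cauchy--Schwarz, $(DN)^2\le\|\w\|^2\|\dot\w\|^2\le D\rho^2\|\dot\w\|^2$. Together with Proposition \ref{prop:basic} and Lemma \ref{lem:stretch}, this gives
\begin{equation}\label{eq:three}
\frac{d\ln L}{dt}\le-\frac{L}{\rho^2}D\kappa^2,\qquad
\frac{d\ln\rho}{dt}=\frac{L}{\rho^2}\kappa,\qquad
\dot\zeta=\frac{2L}{\rho^2}\Big(\nu-\zeta\kappa-\frac RL\Big).
\end{equation}
Hence
\[ \dot V\le-\frac{DL}{\rho^2}\big[\kappa^2-(1+\zeta)\nu\kappa+\nu^2\big]+\frac{D\nu R}{\rho^2}. \]
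It remains to use $|R|\le K\Lambda$ and
\[ \kappa^2-(1+\zeta)\nu\kappa+\nu^2=\frac{1+\zeta}2(\kappa-\nu)^2+\frac{1-\zeta}2(\kappa^2+\nu^2). \qedhere \]
\end{proof}

\paragraph{Proof of Theorem \ref{thm:general}.}
\begin{proof}
Introduce the time $\tau(t)=\int_0^tL\rho^{-2}dt'$. By Lemma \ref{lem:lyap} and \eqref{eq:cond}, the function $V(t)+D\nu K\int_t^\infty\Lambda\rho^{-2}dt'$ is non-increasing and bounded below. So $V$ has a finite limit, and
\begin{equation}\label{eq:integrals}
\int(\kappa-\nu)^2d\tau<\infty,\qquad\int(1-\zeta)\,d\tau<\infty,\qquad\int\frac{|R|}{L}\,d\tau\le K\int_0^\infty\frac{\Lambda}{\rho^2}\,dt<\infty .
\end{equation}

\emph{The time $\tau$ is unbounded.} Suppose not. Since $d\ln\rho/d\tau=\kappa$, the first integral in \eqref{eq:integrals} and Cauchy--Schwarz show that $\rho$ is bounded. Then $|q|$ is bounded on the unit ball, uniformly in time, so $\Lambda/\rho^2$ is bounded away from zero. This contradicts \eqref{eq:cond}.

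\emph{Alignment.} By \eqref{eq:three},
\[ \frac{d\zeta}{d\tau}=2\nu(1-\zeta)-2\zeta(\kappa-\nu)-\frac{2R}{L}. \]
By \eqref{eq:integrals}, the right side is the sum of an integrable and a square integrable function of $\tau$. So the oscillation of $\zeta$ on $[\tau,\tau+1]$ tends to zero as $\tau\to\infty$. The integral of $1-\zeta$ over this interval also tends to zero. Hence $\zeta\to1$, and $\sin^2\theta\le1-\zeta\to0$.

Since $1-\zeta\ge\rho^{-2}$, we also get $\rho\to\infty$, and $\|\al\|\sim\|W\|\sim\rho$. The convergence of $V$ and $\zeta$ now gives $L\|W\|^{D\nu}\to\Gamma\in(0,\infty)$.

\emph{Rates.} By Lemma \ref{lem:stretch}, $\frac d{dt}\|\al\|^p=p\|\al\|^{D\nu}(\nu L-R)$, and $\|\al\|^{D\nu}L\to\Gamma$. Let $H(t)=\max_{t'\le t}\rho(t')^p$, which tends to infinity. By \eqref{eq:cond},
\[ \int_0^t\|\al\|^{D\nu}|R|\,dt'\le K\int_0^t\rho^p\,\frac{\Lambda}{\rho^2}\,dt'=o(H(t)). \]
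Therefore $\rho(t)^p=p\nu\Gamma t+o(t)+o(H(t))$. Taking maxima over $[0,t]$ shows that $H(t)=O(t)$, and so $\rho^p\sim p\nu\Gamma t$. This proves part 3 of Definition \ref{def:law}. Finally $d\tau/dt\sim\Gamma\rho^{-p}\sim1/(p\nu t)$, so the second integral in \eqref{eq:integrals} gives $\int_1^\infty\sin^2\theta\,dt/t<\infty$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:crit}.}
\begin{proof}
Since $L$ is non-increasing, \eqref{eq:Lbound} and \eqref{eq:loc} give $L\le\rho\|\dot\w\|+\frac12(\rho\|\dot\w\|+L)$, that is, $L\le3\rho\|\dot\w\|$. Using this bound twice,
\[ \frac{\Lambda}{\rho^2}\le4C_1L^\epsilon\frac{\|\dot\w\|}{\rho}\le12C_1L^{\epsilon-1}\|\dot\w\|^2=-\frac{12C_1}{\epsilon}\frac{d}{dt}L^\epsilon . \]
Integration proves the first claim. For the second, take $t_0$ large and $t_1=\infty$, and apply Theorem \ref{thm:general}.
\end{proof}

\section{Missing Proofs in Section \ref{sec:monotone}}\label{app:monotone}

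Let $B$ be the unit ball of $\R^d$, let $|\cdot|$ denote the Lebesgue measure of a set, and put $Q(\x)=|s|^\nu\ell(q(\x))$. We use the Sobolev and Poincar\'e inequalities \cite[Sections 5.6 and 5.8]{Evans}. For a Lipschitz function $F$ on a ball, with mean $\bar F$, they state that
\[ \|F\|_{L^{d/(d-1)}}\le C\big(\|F\|_{L^1}+\|\nabla F\|_{L^1}\big),\qquad\|F-\bar F\|_{L^1}\le C\|\nabla F\|_{L^1}, \]
where $C$ depends only on the ball.

\paragraph{Proof of Lemma \ref{lem:sobolev}.}
\begin{proof}
\emph{Step 1: reduction to $B$.} For $r\ge1$ we have $1+e^{-rq}\le(1+e^{-q})^r$, and so $\ell(rq)\le r\ell(q)$. The margin is homogeneous in $\x$. Hence $\ell(q(r\omega))\le2r\,\ell(q(r'\omega))$ for unit vectors $\omega$, $r\ge1$ and $r'\in[\frac12,1]$. Integrating in polar coordinates, with $e^{-U}\le e^{K-r^2/K}$, and averaging over $r'$, we get
\begin{equation}\label{eq:ball}
\Lambda\le C\int_BQ\,d\x .
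\end{equation}

\emph{Step 2: large margins contribute at most half.} If $q>T\ge0$, then $\ell(q)\le e^{-T/2}e^{-q/2}\le2e^{-T/2}\ell(q/2)$. Since $q(\x)/2=q(\x/2)$,
\[ \int_{B\cap\{q>T\}}Q\le2e^{-T/2}\int_B|s|^\nu\ell(q(\x/2))\,d\x=2^{d+\nu+1}e^{-T/2}\int_{B/2}Q . \]
Take $T=2(d+\nu+2)\ln2$ and $S=B\cap\{q\le T\}$. Then $\int_BQ\le2\int_SQ$.

\emph{Step 3: the set $S$ is small.} On $S$ we have $\ell(q)\ge\ell(T)$, so $\int_S|s|^{\nu-1}d\x\le CL$. Splitting $S$ at $|s|=\eta$ gives $|S|\le C\eta+C\eta^{1-\nu}L$. With $\eta=L^{1/\nu}$ this is $|S|\le CL^{1/\nu}$.

\emph{Step 4: the Sobolev inequality.} The function $Q$ is Lipschitz on each half of $B$ and tends to zero at $s=0$, so it is Lipschitz on $B$. Almost everywhere,
\[ \|\nabla Q\|\le\nu|s|^{\nu-1}\ell(q)+|s|^\nu\|\nabla_\x\ell(q)\| . \]
Thus $\|Q\|_{L^1(B)}+\|\nabla Q\|_{L^1(B)}\le C(L+G)$. By H\"older's inequality,
\[ \Lambda\le C\int_SQ\le C|S|^{1/d}\|Q\|_{L^{d/(d-1)}(B)}\le CL^{1/(\nu d)}(L+G). \]

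\emph{Step 5: monotone networks.} Since $g_i$ does not change sign, $|\dot\alpha_i|=\E[|s||\ell'(q)||g_i|]$. Also $\|\nabla_\x\phi\|\le\sum_i|g_i|\|\w_i\|$ almost everywhere. Hence
\[ G\le\sum_i\|\w_i\||\dot\alpha_i|\le\|W\|\|\dot\al\|\le\rho\|\dot\w\| . \qedhere \]
\end{proof}

\paragraph{Proof of Lemma \ref{lem:dichotomy}.}
\begin{proof}
Take the times $t_n$ of Proposition \ref{prop:basic}, and write $q_n$ and $Q_n$ for $q$ and $Q$ at time $t_n$. By Lemma \ref{lem:sobolev}, $G(t_n)\to0$. So on compact subsets of either open halfspace, the functions $\ell(q_n)$ are bounded in $L^1$ and their gradients tend to zero in $L^1$. Apply the Poincar\'e inequality on overlapping balls. Along a subsequence, $\ell(q_n)$ converges to a finite constant on each halfspace, both in $L^1_{\rm loc}$ and almost everywhere.

Thus on each halfspace $q_n$ converges almost everywhere to a constant in $(-\infty,\infty]$. Since $q_n(2\x)=2q_n(\x)$, this constant is $0$ or $\infty$. If it is $0$ on one halfspace, the second alternative holds.

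Otherwise $\ell(q_n)\to0$ in $L^1_{\rm loc}$ on both halfspaces. For every $\eta>0$, splitting at $|s|=\eta$ gives $\int_BQ_n\le C\eta L(0)+o(1)$. So $\Lambda(t_n)\to0$ by \eqref{eq:ball}, and $L(t_n)\to0$ by \eqref{eq:Lbound}. Since $L$ is non-increasing, $L(t)\to0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:monotone}.}
\begin{proof}
In the second alternative of Lemma \ref{lem:dichotomy}, Fatou's lemma gives
\[ \lim_{t\to\infty}L(t)\ge\ln2\cdot\min\{P(y=1),P(y=-1)\}, \]
which contradicts the hypothesis. Hence $L(t)\to0$. Lemma \ref{lem:sobolev} gives \eqref{eq:loc}, and Proposition \ref{prop:crit} applies.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:two}.}
\begin{proof}
In this proof constants may depend on the trajectory. We have
\begin{equation}\label{eq:node}
\dot\alpha_i=a_i\,\E\big[|s||\ell'(q)|\,\sigma'(\w_i^\top\x)\big],\qquad\sigma'(z)\ge\mathbf 1\{z>0\}.
\end{equation}
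If the second layer is trained, then $a_i\dot a_i=\w_i^\top\dot\w_i$, so $a_j^2\ge\|\w_j\|^2$ at all times. As long as $a_j>0$, the component $\alpha_j$ is non-decreasing, and so $a_j\ge\alpha_j\ge\alpha_j(0)>0$. By continuity this persists forever. Thus, whether or not the second layer is trained, $a_j\ge c$ and $\alpha_j>0$ at all times. In the same way $a_k\le-c$ and $\alpha_k<0$.

Suppose the second alternative of Lemma \ref{lem:dichotomy} holds on $\{s>0\}$. Along a further subsequence, $\w_j/\|\w_j\|$ converges to a unit vector $\bar\w$ with $\bv^\top\bar\w\ge0$. By \eqref{eq:node} and Fatou's lemma,
\[ \liminf_n\dot\alpha_j(t_n)\ge\frac c2\,\E\big[s\,\mathbf 1\{s>0,\ \bar\w^\top\x>0\}\big]>0 . \]
This contradicts $\dot\w(t_n)\to0$. Node $k$ excludes the halfspace $\{s<0\}$ in the same way. So $L\to0$, and the alignment law follows from Lemma \ref{lem:sobolev} and Proposition \ref{prop:crit}.

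Now let the second layer be fixed and assume the law. Then $M=C_0\rho=\Theta(t^{1/(\nu+2)})$ and $L\le CM^{-\nu}$. Let $Z$ be the unit ball of $\bv^\perp$, with its $(d-1)$-dimensional measure. For $0<T\le M$ put $Z_T=\{\z\in Z:|\phi(\z)|\ge2T\}$. For $\z\in Z_T$, we have $q(\z+s\bv)\le-T$ on one of the two segments $0<\pm s\le T/M$. Hence $L\ge cT(T/M)^\nu|Z_T|$, that is, $|Z_T|\le CT^{-\nu-1}$. Fix $T$ so that this bound is at most $|Z|/4$.

For large $t$ consider the set
\[ \Omega=\big\{\z+s\bv:\ \z\in Z\setminus(Z_T\cup-Z_T),\ |s|\le1/M\big\}. \]
Its base has measure at least $|Z|/2$, it satisfies $\Omega=-\Omega$, and $|q|\le2T+1$ on it. If $\w_i\ne\mathbf 0$, then for almost every $\x$ node $i$ is active at exactly one of $\x$ and $-\x$. So \eqref{eq:node} gives
\[ \sgn(a_i)\dot\alpha_i\ge c\int_{\Omega\cap\{\w_i^\top\x>0\}}|s|^\nu d\x=\frac c2\int_\Omega|s|^\nu d\x\ge c'M^{-\nu-1}. \]
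Integrating in time, $\sgn(a_i)\alpha_i\ge c\,t^{1/(\nu+2)}$ for large $t$. On the other hand, $\|\w_i-\alpha_i\bv\|\le\|W\|\sin\theta=o(t^{1/(\nu+2)})$. The claim follows.
\end{proof}

\section{Missing Proofs in Section \ref{sec:deep}}\label{app:deep}

\paragraph{Proof of Lemma \ref{lem:onesided}.}
\begin{proof}
By Proposition \ref{prop:basic},
\begin{equation}\label{eq:push}
\|\dot\w\|\ge\be^\top\dot\al=\E\big[|s||\ell'(q)|\,\be^\top\g\big],
\end{equation}
which gives the first claim. Next we bound the worst margin
\[ \mu=\sup\big\{\max\{-q(\x),0\}:\ \|\x\|=1,\ s\ne0\big\}\le M . \]
Suppose $\mu>0$, and choose a unit vector $\x_0$ off the boundary with $q(\x_0)\le-\mu/2$. For $0<\eta\le1$, consider the ball of radius $\eta/4$ centered at $\x_0+\frac\eta2y(\x_0)\bv$. Its points have the label of $\x_0$, lie within distance $\eta$ of $\x_0$, and satisfy $|s|\ge\eta/4$. Therefore
\begin{equation}\label{eq:worst}
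L_0\ge c\,\eta^{d+\nu-1}\,\ell(-\mu/2+M\eta).
\end{equation}

\emph{Logit loss.} Take $\eta=\mu/(4M)$ in \eqref{eq:worst} and use $\ell(-\mu/4)\ge\mu/4$. This gives $\mu^{d+\nu}\le CM^{d+\nu-1}$, so $1+\mu\le C\rho^{D-\beta}$. The last bound is trivial if $\mu=0$. For all $q$ we have $\ell(q)\le2(1+\max\{-q,0\})|\ell'(q)|$. By \eqref{eq:ball}, which holds for every network, and by \eqref{eq:push},
\[ \Lambda\le C(1+\mu)\,\E\big[|s||\ell'(q)|\big]\le C\rho^{D-\beta}\rho^{1-D}\|\dot\w\|=C\rho^{-\beta}\cdot\rho\|\dot\w\| . \]

\emph{Exponential loss.} Take $\eta=1/M$ in \eqref{eq:worst}. This gives $\mu\le C(1+\ln\rho)$. Since $\ell=|\ell'|$, the region $\|\x\|\le\sqrt\rho$ contributes at most $2\sqrt\rho\,\|\dot\w\|/\gamma_0$ to $\Lambda$. Outside this region, use $\ell(q)\le e^{\mu\|\x\|}$ and $\mu\|\x\|\le K\mu^2+\|\x\|^2/(4K)$. The contribution is at most
\[ Ce^{K\mu^2-\rho/(2K)}\int(1+\|\x\|)^{\nu+1}e^{-\|\x\|^2/(4K)}d\x\le C\rho^{-D\nu-1/2}\le C\rho^{-1/2}L, \]
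by Lemma \ref{lem:lower}. Hence $\Lambda\le C\rho^{-1/2}(\rho\|\dot\w\|+L)$.

For both losses, Lemma \ref{lem:lower} gives $\rho^{-\beta}\le CL^{\beta/(D\nu)}$, and \eqref{eq:loc} follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:skip}.}
\begin{proof}
The coordinate of $\g(\x)$ that belongs to the row $\bu^\top$ equals $\gamma(\psi)$ for every $\x$. Let $\be$ be this coordinate vector multiplied by $\sgn(\gamma)$. Then Lemma \ref{lem:onesided} applies at all regular times, with $L_0=L(0)$ and a fixed $\gamma_0$.

Along the times $t_n$ of Proposition \ref{prop:basic} we get $\E[|s||\ell'(q)|]\to0$. Since $|q|\le C_0\rho^D\|\x\|$, this forces $\rho(t_n)\to\infty$. By Lemma \ref{lem:onesided}, $\Lambda(t_n)\to0$, and by \eqref{eq:Lbound}, $L(t_n)\to0$. Proposition \ref{prop:crit} now gives the alignment law.

It remains to check the three cases. In case 1, $D=1$ and $\gamma$ is constant. In case 2, $\Delta>0$ is constant, and
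\[ \|\psi\|^2=(D-1)\|W\|^2+\Delta\ge\frac{\Delta}{1+\Delta}\rho^2 . \]
In case 3, both $b_k\dot b_k$ and $\bu^\top\dot\bu$ equal $\E[|\ell'(q)|\,y\,\gamma\,\bu^\top\x]$. Hence $b_k(t)^2\ge b_k(0)^2-\|\bu(0)\|^2>0$ for all $t$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:leaky}.}
\begin{proof}
Let $\g^0=(W_D\cdots W_2)^\top$ and $\eta=(D-1)(1-\lambda)$. The vector $\g(\x)^\top$ is a convex combination of products $W_DS_{D-1}\cdots W_2S_1$, where the $S_k$ are diagonal with entries in $[\lambda,1]$. Since $\sum_{k\ge2}\|W_k\|^2\le(D-1)\rho^2$, we have $\prod_{k\ge2}\|W_k\|\le\rho^{D-1}$. Replacing the $S_k$ by the identity one at a time gives
\[ \|\g(\x)-\g^0\|\le\eta\rho^{D-1}. \]
Put $\Gamma_*=c_1(3\eta)^{-\nu}$, and suppose that $L<c_1$ and $L\rho^{D\nu}<\Gamma_*$. If $\|\g^0\|\le2\eta\rho^{D-1}$, then $\phi$ would be $3\eta\rho^D$-Lipschitz, contradicting Lemma \ref{lem:lower}. So $\|\g^0\|>2\eta\rho^{D-1}$, and $\be=\g^0/\|\g^0\|$ satisfies $\be^\top\g\ge\eta\rho^{D-1}$. By Lemma \ref{lem:onesided}, inequality \eqref{eq:loc} holds with constants $C_1,\epsilon$ that do not depend on the trajectory.

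Choose $L_*<c_1$ so small that $KC_1L_*^\epsilon\le\frac12$ and $12D\nu KC_1L_*^\epsilon/\epsilon\le1$. Put $c_*=e^{-2-D\nu/2}c_1(3(D-1))^{-\nu}$. Let $[t_0,t_1)$ be the maximal interval starting at $t_0$ on which $L\rho^{D\nu}<\Gamma_*$. On it, Proposition \ref{prop:crit} and Lemma \ref{lem:lyap} give $V(t)\le V(t_0)+1$. Therefore
\[ L(t)\rho(t)^{D\nu}\le e^{1+D\nu/2}L(t_0)\rho(t_0)^{D\nu}\le\Gamma_*/e . \]
By continuity $t_1=\infty$. Then Proposition \ref{prop:crit} gives \eqref{eq:cond}, and Theorem \ref{thm:general} applies.

For the last claim, let $\lambda\ge\frac12$ and $r\ge1$. Take one row of $W$ equal to $r\bv^\top$, put weight $r$ on each edge of one path from this node to the output, and set all other weights to zero. Then $q\ge2^{1-D}r^D|s|$ and $\rho^2=1+r^2$. The density of $s$ is at most $C|s|^{\nu-1}$, so $L\rho^{D\nu}\le C'$, with $C'$ independent of $r$, $\lambda$ and the widths. If $c_*(1-\lambda)^{-\nu}>C'$ and $r$ is large, both conditions hold strictly, and hence on a neighborhood.
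\end{proof}

\section{Missing Proofs in Section \ref{sec:examples}}\label{app:examples}

\paragraph{Proof of Proposition \ref{prop:counter}.}
\begin{proof}
The network computes $\phi=\sgn(h_1)\min\{|h_1|,|h_2|\}$. At $W=rI$ with $r>0$, the margin is $q=r\min\{|x_1|,|x_2|\}$, and
\[ \dot\w_1=\E\big[|\ell'(q)|\sgn(x_1)\mathbf 1\{|x_1|<|x_2|\}\,\x\big],\qquad
\dot\w_2=\E\big[|\ell'(q)|\sgn(x_2)\mathbf 1\{|x_2|<|x_1|\}\,\x\big]. \]
The off-diagonal entries of $\dot W$ vanish by reflection of a coordinate, and the diagonal entries agree by exchanging the coordinates. So $W=r(t)I$ is a trajectory if $r(0)=1$ and
\[ \dot r=\E\big[|\ell'(r|x_1|)|\,|x_1|\,\mathbf 1\{|x_1|<|x_2|\}\big]. \]
Rescaling $x_1$ by $r$ shows that the right side is $\Theta(r^{-2})$ for $r\ge1$. Hence $r=\Theta(t^{1/3})$, and $L\to0$ by dominated convergence.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:slow}.}
\begin{proof}
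Let $\w_1=-\w_3=(r,1)^\top$ and $\w_2=-\w_4=(r,-1)^\top$ with $r>0$. Since $\sigma(z)-\sigma(-z)=z$, we have $\phi=2rs$. The function $|\ell'(2r|s|)|\,y\,\x$ is even in $\x$, so its integral over any halfplane through the origin is half of its expectation. Hence
\[ \dot\w_i=\frac{a_i}2\,\E\big[|\ell'(2r|s|)|\,|s|\big]\,\bv . \]
The configuration therefore keeps its form, and $\dot r=\Theta(r^{-2})$ for $r\ge1$. Starting from $r(0)=1$, we get $\tan\theta=1/r=\Theta(t^{-1/3})$.
\end{proof}

\end{document}
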